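# The Computational Cost of Missing Trees in Identifiable Dependency Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds under the log-loss suggest that raw sentences are nearly as useful as annotated trees. We show that, in the worst case, this fails for polynomial-time learning of parsers, even when the model is correct, the trees are identifiable and the sentence distribution is known exactly. We treat the extended valence grammar (EVG), and the dependency model with valence (DMV) with a given dictionary of permitted arcs. For each fixed $\epsilon$ we construct grammars on $V$ words for which empirical risk minimization reaches attachment accuracy $1-\epsilon$ from polynomially many sentences. Unless NP = RP, no efficient learner guarantees accuracy $\epsilon$ for the EVG, or $1/2+\epsilon$ for the DMV. Unless NP ⊆ P/poly, this remains true with $V^{1-\gamma}$ annotated trees, for any fixed $\gamma>0$. Under cryptographic assumptions, there are such grammars on which no efficient semi-supervised learner beats memorization of the treebank by more than $\epsilon$. For a separate, non-identifiable family of EVGs, we prove unconditionally that $\Omega(V^2)$ trees are needed despite unlimited text.

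## 1 Introduction

Grammar induction aims to obtain a parser from sentences alone, usually by fitting a probabilistic grammar under the log-loss [17, 13]. Cohen and Smith [5, 7] bound the sample complexity of this procedure, and their supervised and unsupervised bounds differ only through the logarithm of an ambiguity parameter. Those bounds concern likelihood and allow unlimited computation. They leave open the practical question of how much of a treebank can be replaced by raw text.

Induction can fail through misspecification, non-identifiability, lack of data or the cost of optimization [20]. Existing hardness results do not isolate the last cause for parsing. Those for likelihood maximization [1, 6, 7] use corpora that need not come from the model, and they concern one training objective. Those based on noisy parity [16] use hidden states to make the strings themselves hard to predict. On the positive side, there are learning algorithms for anchored grammars [4] and for a synthetic hierarchical family [22]. Closest to our question, Hsu, Kakade and Liang [14] check the identifiability of simple dependency models, give an algorithm for a restricted one, and point to the gap between identifiability and algorithms.

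We show that this gap cannot be closed in general, under the usual complexity assumptions. We use two standard dependency models, which have no hidden labels. In our instances, the first three causes of failure are absent, and maximum likelihood gives an almost perfect parser. Nevertheless, no efficient learner can guarantee more than trivial accuracy, whatever its objective or representation. For the EVG, identifiability holds among all grammars of the model. For the DMV, it holds among grammars that respect a given dictionary, which is the fixed-grammar setting of [5]. The DMV instances are unambiguous and have no sentence longer than ten words.

We then determine what annotation buys. Under cryptographic assumptions, we find the optimal learning curve of efficient semi-supervised learners on a distribution of these grammars, up to $\epsilon$. A learner that ignores the raw text attains it. Separating efficient from inefficient sample complexity by cryptography is an idea of Decatur, Goldreich and Ron [8], and limits on the value of unlabeled data in classification are studied in [2]. Our contribution is a way to embed a circuit in a dependency grammar so that the sentences state its constraints, while every grammar that fits the sentences must solve them.

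We describe the models in §2 and the learning problem in §3. The embeddings are in §4 and the main theorems in §5. We discuss their scope in §6 and conclude in §7.

## 2 Dependency Grammars

Let $\Sigma$ be a vocabulary of $V$ words. A derivation $z$ is a projective dependency tree, generated as follows. The root word is drawn from a distribution on $\Sigma$. Each word $h$ then generates its dependents on each side $d\in\{\leftarrow,\rightarrow\}$, nearest first, by drawing from $\Sigma\cup\{\text{stop}\}$ until it draws stop. The first draw uses a distribution $\theta^0_{h,d}$, and later draws use $\theta^1_{h,d}$. Each dependent generates its own subtree independently.

- In the **EVG** [13], these distributions are unrestricted. Recent work often uses this model under the name DMV [24].
- In the **DMV** [17], $\theta^0_{h,d}$ and $\theta^1_{h,d}$ share one distribution over words and differ only in the probability of stopping.
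- A **dictionary** lists the permitted roots and the permitted arcs (head, side, dependent). All others have probability zero.

There are at most $N=V+4V(V+1)$ parameters. A derivation with $\ell$ words uses $3\ell$ draws, and $P_\theta(z)$ is the product of their probabilities. The total mass of $P_\theta$ is at most 1. We write $p_\theta(x)$ for the sum of $P_\theta(z)$ over the derivations of the sentence $x$. An occurrence of a word is *bare* if it has no dependents.

## 3 The Learning Setting

The data come from a grammar in the model, with derivation distribution $P$ and sentence distribution $p$. Given sentences $x_1,\dots,x_n$, empirical risk minimization (ERM) minimizes $-\frac1n\sum_i\log p_\theta(x_i)$ over the model.

A *parser* $\pi$ maps sentences to dependency trees. Its accuracy $\mathrm{acc}(\pi)$ is the expected fraction of the words of a sentence that receive their true head, where the root has a dummy head. The parser $\pi_\theta$ maximizes this expectation under $P_\theta$. It can be computed in polynomial time from arc posteriors by dynamic programming [9]. Since the fraction lies in $[0,1]$,

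$$\mathrm{acc}(\pi_\theta)\ \ge\ \max_\pi \mathrm{acc}(\pi)-2\|P_\theta-P\|_1. \tag{1}$$

A *learner* receives the model, $t\ge0$ independent trees from $P$, and an exact description of $p$. In our constructions, the description is an explicit table from which $p$ can be evaluated and sampled in polynomial time. The learner is *efficient* if it runs in randomized time polynomial in $V$ and $t$, and returns a parser that runs in polynomial time. The parser need not come from a grammar. We ignore the exponentially small errors caused by sampling with fair coins.

## 4 Embedding Circuits in Grammars

Fix an integer $m\ge2$. Constants in this section may depend on $m$.

A *puzzle* $\Gamma$ is a circuit of NAND gates with a check wire and distinct output wires $w_{ij}$, for $1\le i\le K$ and $2\le j\le m$. Exactly one input makes the check wire true. On that input, the outputs encode a string $y\in\{1,\dots,m\}^K$ by

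$$w_{ij}=1\iff y_i<j.$$

We call $y$ the *solution*. The *size* $S$ is $Km$ plus the number of wires. Put $\eta=S^{-2}$.

We turn each puzzle into a grammar on $V=\Theta(S)$ words with three properties.

- **Publicity.** The model and the table describing $p$ are computable from the circuit in polynomial time.
- **Payload.** With probability $1-\eta$, the grammar picks a uniform index $i\le K$ and generates a *payload* tree whose law depends on the solution only through $y_i$. All other trees are *check* trees.
- **Stability.** There is a constant $C$ such that every $\theta$ in the model satisfies

$$\|P_\theta-P\|_1\le S^C\Delta^{1/C},\qquad\text{where }\ \Delta=\max_{|x|\le C}|p_\theta(x)-p(x)|. \tag{2}$$

Stability implies that the trees are identifiable. In proving it, we may assume that $\Delta\le S^{-c}$ for any fixed $c$. Otherwise, a large enough $C$ makes the right side of (2) at least 2.

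### 4.1 Constructing an Extended Valence Grammar

The construction uses the fact that a sum of independent geometric variables reveals their parameters but not their order. Every word, except for a *filler* $\bullet$, will have a color in $\mathbb Z_3$. The colors stand for the ratios

$$\alpha_0=\tfrac14,\qquad \alpha_1=\tfrac12,\qquad \alpha_2=1-m^{-3}.$$

We first express the puzzle as a coloring problem, in the spirit of the hardness of extending 3-colorings of bipartite graphs [18].

Give each Boolean variable a type in $\mathbb Z_3$. We use not-all-equal constraints (NAE) with one variable of each type. Each type has two *fixed* variables, with values 0 and 1.

For each wire $w$, introduce variables $w^0,\dots,w^4$, where $w^l$ has type $l \bmod 3$. Force $w^l\ne w^{l+1}$ by $\mathrm{NAE}(w^l,w^{l+1},0)$ and $\mathrm{NAE}(w^l,w^{l+1},1)$. Then $w^0,w^4,w^2$ are copies of the wire with types $0,1,2$. A gate $w=\mathrm{NAND}(u,v)$ is equivalent to

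$$\mathrm{NAE}(u^0,v^4,w^2),\qquad \mathrm{NAE}(u^0,0,w^2),\qquad \mathrm{NAE}(0,v^4,w^2).$$

Finally, fix the type-0 copy of the check wire to 1. The system has exactly one satisfying assignment.

Next we list strings of distinct words, called *skeletons*, each with a multiset of colors. Every variable $b$ is also a word. All other symbols below are new words.

| | for each | skeleton | multiset |
|---|---|---|---|
| 1 | variable $b$ of type $j$ | $e_b\,b$ | $\{j,j+1\}$ |
| 2 | fixed variable $b$ of type $j$ and value $v$ | $b$ | $\{j+v\}$ |
| 3 | constraint $k$ and variable $b$ in it | $k\,a_{kb}\,b$ | $\{0,1,2\}$ |
| 4 | $i\le K$ | $u_{i1}\cdots u_{im}$ | one 2, the rest 0 |
| 5 | output wire $w_{ij}$ | $o_{ij}\,u_{ij}\cdots u_{im}$ | one 2, the rest 0 |
| 6 | output wire $w_{ij}$ | $o_{ij}\,w_{ij}^2$ | $\{2,0\}$ |

A coloring of the words is *valid* if it gives every skeleton its multiset.

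**Lemma 4.1.** *There is exactly one valid coloring. In it, $u_{ij}$ has color 2 if $j=y_i$, and color 0 otherwise.*

*Proof.* Row 1 says that a variable of type $j$ has color $j+v$ for a bit $v$, and it determines the color of $e_b$. Row 2 sets the fixed bits.

Row 3 says that the color of $k$ differs from the colors of its three variables, and it then determines the colors of the words $a_{kb}$. The three variables have colors in $\{0,1\}$, $\{1,2\}$ and $\{2,0\}$. These colors are never all equal, and they are all distinct exactly when the three bits agree. So $k$ has one available color if the constraint holds, and none otherwise.

Rows 1–3 therefore force the satisfying assignment. By row 6, $o_{ij}$ has color 2 exactly when $w_{ij}=1$. By rows 4 and 5, this happens exactly when the 2 among $u_{i1},\dots,u_{im}$ comes before position $j$. That position is thus $y_i$. The resulting coloring satisfies every row. $\square$

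We now define the grammar. No word has left dependents, and $\bullet$ is always bare. The *successors* of a word are the words that immediately follow it in some skeleton. A word with successors draws its first right dependent uniformly from them. In every other right draw, a word of color $c$ produces $\bullet$ with probability $\alpha_c$ and otherwise stops.

Each $u_{i1}$ is the root with probability $(1-\eta)/K$, and these roots give the payload trees. The other first words of skeletons, together with $\bullet$, share the remaining probability equally.

Apart from the sentence $\bullet$, every sentence is a skeleton $s=h_1\cdots h_r$ followed by fillers. Its tree is a *chain derivation*: the path $h_1\to\cdots\to h_r$, with the fillers attached to words of the path. Let $\tau_s\ge S^{-O(1)}$ be the probability of the skeleton, and let $M_s$ be its multiset. Then

$$\sum_{f\ge0}p(s\,\bullet^f)\,\zeta^f=\tau_s\prod_{c\in M_s}\frac{1-\alpha_c}{1-\alpha_c\zeta}. \tag{3}$$

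The right side does not depend on the coloring, which proves publicity.

For stability, we must exclude every other analysis of these sentences, including those in which fillers have dependents. Call a string *well formed* if it is $\bullet$, or if it is a nonempty string of distinct non-filler words followed by zero or more fillers.

**Lemma 4.2.** *Let $s=h_1\cdots h_r$ be a skeleton, let $A=\{\bullet,h_1,\dots,h_r\}$ and let $\tau>0$. Suppose that nonnegative EVG weights $\theta$, not necessarily normalized, satisfy:*

1. *$p_\theta(\bullet)>0$;*
2. *$p_\theta(x)=0$ for every $x\in A^*$ that is not well formed;*
3. *equation (3) holds with $p_\theta$ and $\tau$ in place of $p$ and $\tau_s$.*

*Let $\mu=\theta^0_{\bullet,\leftarrow}(\mathrm{stop})\,\theta^0_{\bullet,\rightarrow}(\mathrm{stop})$ and $\beta_i=\mu\,\theta^1_{h_i,\rightarrow}(\bullet)$. Then $(\beta_1,\dots,\beta_r)$ is an ordering of $(\alpha_c)_{c\in M_s}$. Moreover, the chain derivation with $f_i$ fillers attached to $h_i$ has weight $\tau\prod_i(1-\beta_i)\beta_i^{f_i}$.*

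*Proof.* All trees in this proof use only words of $A$ and have positive weight. Replacing a subtree by another such subtree with the same head preserves positivity.

*Step 1: fillers are bare.* By condition 1, $\bullet$ can be the root and can stop immediately on either side. Hence every subtree headed by $\bullet$ is itself a derivation, and it remains one when its left dependents are removed. The only well-formed string that starts with $\bullet$ is $\bullet$. So fillers have no right dependents.

Suppose that some subtree $T$ headed by $\bullet$ has more than one word. Its yield is well formed, so it contains some $h_i$. Take a derivation of $s\bullet\bullet$, which exists by condition 3. Neither filler is bare in it, because substituting $T$ would repeat $h_i$.

The subtree $T_2$ of the second filler therefore contains the subtree $T_1$ of the first. If $T_1$ has yield $x_1$, then $T_2$ has yield $x_0x_1\bullet$, where $x_0$ contains no filler. Replacing $T_1$ inside $T_2$ by a bare filler gives $x_0\bullet\bullet$, so $x_0$ is nonempty. Replacing it by a copy of $T_2$ gives $x_0x_0x_1\bullet\bullet$, which is not well formed. This is a contradiction.

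*Step 2: counting poles.* A derivation of $s\,\bullet^f$ now consists of a projective tree $T$ on $s$, with bare fillers attached. By projectivity, they attach to the *spine* of $T$, meaning $h_r$ and its ancestors.

A spine word $h_i\ne h_r$ has a non-filler right dependent before its fillers. Its fillers therefore contribute $(1-\beta_i\zeta)^{-1}$ to the generating function. The right draws of $h_r$ contribute $E(\zeta)/(1-\beta_r\zeta)$, where $E$ is a polynomial of degree at most 1 that does not depend on $T$.

Let $\omega_T\ge0$ be the weight of the remaining draws, and put

$$Q(\zeta)=\sum_T\omega_T\prod_{i:\ h_i\notin \mathrm{spine}(T)}(1-\beta_i\zeta).$$

After clearing denominators, condition 3 reads

$$E(\zeta)\,Q(\zeta)\prod_{c\in M_s}(1-\alpha_c\zeta)\;=\;\tau\prod_{c\in M_s}(1-\alpha_c)\,\prod_{i=1}^r(1-\beta_i\zeta).$$

The right side is nonzero and has degree at most $r$. The product over $M_s$ on the left has degree exactly $r$. Hence $E$ and $Q$ are constant, and the $\beta_i$ are an ordering of the $\alpha_c$. In particular, every $\beta_i$ is positive.

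The linear coefficient of $Q$ is $-\sum_T\omega_T\sum_{h_i\notin\mathrm{spine}(T)}\beta_i$, and it vanishes. So $\omega_T=0$ unless every word is on the spine, that is, unless $T$ is the path. Since $E$ is constant, the chain weights are proportional to $\prod_i\beta_i^{f_i}$. Setting $\zeta=0$ gives the constant of proportionality. $\square$

We make this quantitative with the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^c\le c'|F|$ for some positive constants $c,c'$. We apply it only in bounded dimension, so the constants do not depend on $S$.

**Proposition 4.3.** *The construction is stable in the model of all EVGs on its vocabulary.*

*Proof.* Fix a skeleton of length $r\le\max(3,m)$. The parameters that involve only $A$, together with $\tau$, range over a unit cube of bounded dimension. Conditions 2 and 3 of Lemma 4.2 are polynomial equations on this cube, one for each string concerned. By Hilbert's basis theorem, finitely many of them have the same zero set. Let $F$ be the sum of the absolute residuals of these equations.

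Let $q_0$ be the weight of the chain derivation with no fillers. Let $q_1$ be the weight of the one whose only filler is attached to $h_r$. The vector $v=(\beta_1,\dots,\beta_r,q_0,q_1)$ determines all chain weights:

$$q_0\prod_{i<r}\beta_i^{f_i}\quad\text{if } f_r=0,\qquad\qquad q_1\,\beta_r^{f_r-1}\prod_{i<r}\beta_i^{f_i}\quad\text{if } f_r\ge1. \tag{4}$$

For each ordering of $M_s$, Lemma 4.2 prescribes a value of $v$ that depends polynomially on $\tau$. Let $D$ be the $\ell_1$ distance from $v$ to the nearest of these values. By the lemma, $G=\tau\,p_\theta(\bullet)\,D$ vanishes wherever $F$ does.

There are finitely many possible multisets, so one pair of Łojasiewicz constants serves all skeletons. Take $C$ larger than the lengths of the strings used in $F$, and set $\tau=\tau_s$. Then $F=O(\Delta)$, while $\tau_s$ and $p_\theta(\bullet)\ge p(\bullet)-\Delta$ are at least $S^{-O(1)}$. Thus, for every skeleton,

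$$D\le S^{O(1)}\Delta^{1/c}.$$

We may assume that this bound is below $m^{-3}/4$. The number $\mu\,\theta^1_{h,\rightarrow}(\bullet)$ depends on the word $h$ and not on the skeleton. Rounding it to the nearest $\alpha_c$ therefore gives a valid coloring. By Lemma 4.1, it is the true coloring.

On the region where all $\beta_i\le1-m^{-3}/2$, the sequence of weights (4) is a Lipschitz function of $v$ in the $\ell_1$ norm. Hence $P_\theta$ and $P$ differ by $O(D)$ in total on the chain derivations of each skeleton. They differ by at most $\Delta$ on the derivation $\bullet$. These derivations carry all of $P$, and there are $O(S)$ skeletons. Finally, $P_\theta$ has mass at most 1, so

$$\|P_\theta-P\|_1\le2\sum_z\big(P(z)-P_\theta(z)\big)_+ . \tag{5}$$

This proves (2). $\square$

### 4.2 Constructing a DMV with Short Sentences

Here $m=2$. We use constraints $\mathrm{One}(b_1,b_2,b_3)$, meaning $b_1+b_2+b_3=1$ for Boolean variables.

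Introduce a variable $b_0$ and impose $\mathrm{One}(\text{check},b_0,b_0)$. This forces the check wire to 1 and $b_0$ to 0. Give each wire $w$ a complement by $\mathrm{One}(w,\bar w,b_0)$. For a gate $w=\mathrm{NAND}(w',w'')$, use three new variables $a,a',a''$ and the constraints

$$\mathrm{One}(\bar w,a,\bar w'),\qquad \mathrm{One}(\bar w,a',\bar w''),\qquad \mathrm{One}(a,a',a'').$$

These say that $\bar w+a=w'$, that $\bar w+a'=w''$ and that $a+a'\le1$. They force $\bar w=w'\wedge w''$ and determine the new variables. So the system again has exactly one satisfying assignment.

Each variable $b$ has two words $u_b,v_b$ and the sentence $u_bv_b$. Each constraint $\mathrm{One}(b_1,b_2,b_3)$ has four words $g_0,\dots,g_3$ of its own and the ten-word sentence

$$g_0\ \ u_{b_1}v_{b_1}\ \ g_1\ \ u_{b_2}v_{b_2}\ \ g_2\ \ u_{b_3}v_{b_3}\ \ g_3 .$$

The sentences of the $K$ output wires are the payload, each with probability $(1-\eta)/K$. The other sentences share the remaining probability equally.

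The dictionary permits the roots $u_b,v_b,g_0,g_1,g_2$ and, for $j=1,2,3$, the following arcs from head to dependent:

$$\begin{aligned}
\text{rightward:}&\quad u_b\to v_b,\qquad g_{j-1}\to g_3,\qquad g_{j-1}\to v_{b_j};\\
\text{leftward:}&\quad v_b\to u_b,\qquad g_j\to g_{j-1},\qquad g_j\to u_{b_j}.
\end{aligned}$$

We read the arc $u_b\to v_b$ as $b=1$, and the arc $v_b\to u_b$ as $b=0$. A tree is *binary* if no word has two dependents on one side.

**Lemma 4.4.** *A constraint sentence has exactly three permitted binary trees. In each, every pair $u_{b_j}v_{b_j}$ is a complete subtree. The three trees give the pairs the values $100$, $010$ and $001$.*

*Proof.* No $g$ can descend from a $u$ or a $v$. So the root is a $g$, the $g$'s form a projective tree, and no arc joins two different pairs. If both words of a pair had heads among the $g$'s, those two arcs would cross. Hence each pair is a complete subtree. It is the only dependent of its head on that side, so it is adjacent to its head.

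The only possible head of $g_0$ is $g_1$, that of $g_1$ is $g_2$, and that of $g_2$ is $g_3$. Suppose the root is $g_{j-1}$. Then $g_3$ must attach to the root, because attaching further right creates a cycle and attaching further left covers the root. This determines the tree on the $g$'s.

The right side of $g_{j-1}$ is now occupied, so pair $j$ attaches to $g_j$ and has value 1. For $l\ne j$, the left side of $g_l$ is occupied, so pair $l$ attaches to $g_{l-1}$ and has value 0. Each of the three trees so described is permitted, projective and binary. $\square$

The satisfying assignment selects one tree for each sentence. Every word has the same dependents in all its occurrences in these trees. They are therefore generated by an unambiguous DMV in which only the root is random. Publicity and the payload property are immediate.

**Proposition 4.5.** *This construction is stable in the model of all DMVs that respect the dictionary.*

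*Proof.* Take $C\ge20$ and $\lambda=\Delta^{1/60}$. Call a derivation *heavy* if its yield is in the support of $p$ and its probability under $P_\theta$ exceeds $\lambda$. Every draw in a heavy derivation has probability above $\lambda$. A derivation with at most 20 words, assembled from such draws, thus has probability above $\Delta$. Its yield must then be in the support of $p$.

Heavy derivations are binary. Otherwise, we could repeat a second dependent, with its subtree, until the length first exceeded 10. The length would still be at most 20.

Every sentence in the support has probability at least $S^{-O(1)}$ and has $O(1)$ derivations. For small $\Delta$, it therefore has a heavy derivation.

Suppose that a heavy derivation of $u_bv_b$ has root $u_b$. If some heavy derivation contained $v_b\to u_b$, then $u_b$ would be bare there. We could then assemble the one-word sentence $u_b$, which is outside the support. The case of root $v_b$ is symmetric. So all heavy derivations agree on the value of each variable.

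By Lemma 4.4, these values satisfy every constraint, so they are the true values. Only the true derivation $z$ of each sentence is heavy, and hence $P_\theta(z)\ge P(z)-\Delta-O(\lambda)$. There are $O(S)$ sentences, and (5) completes the proof. $\square$

### 4.3 Reading the Solution from a Parser

Let $\mathrm{acc}_i(\pi)$ be the accuracy of $\pi$ on payload trees with index $i$. Put $\sigma=2/m$ for the EVG and $\sigma=0$ for the DMV.

**Lemma 4.6.** *In both constructions:*

1. *Given $y_i$, we can parse payload $i$ with accuracy at least $1-\sigma$.*
2. *Given one payload tree with index $i$, we can find $y_i$ with probability at least $1-2\sigma$.*
3. *Given the circuit and a parser $\pi$, one call to $\pi$ yields a guess that equals $y_i$ with probability at least $\mathrm{acc}_i(\pi)-\sigma$.*

*Proof.* For the DMV, the two trees of $u_bv_b$ correspond to the two values of $y_i$ and agree on no head. All three claims follow.

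For the EVG, call a position *informative* if it is a filler with head $u_{iy_i}$. Let $f$ count these positions, and let $f'$ count the other fillers. The two counts are independent, $\mathbb E f'=(m-1)/3$, and $f$ is geometric with ratio $1-m^{-3}$. The expected fraction of uninformative positions is at most

$$\mathbb E\,\frac{m+f'}{1+f}\ \le\ \frac{4m}{3}\cdot\frac{3\ln m}{m^3-1}\ \le\ \sigma .$$

For claim 1, output the path with all fillers attached to $u_{iy_i}$. For claim 2, choose the word with the most fillers. By Markov's inequality, informative positions form a strict majority with probability at least $1-2\sigma$. For claim 3, sample a payload sentence with index $i$ and a uniform position in it, and guess $j$ if $\pi$ attaches that position to $u_{ij}$. The guess is right whenever the position is informative and correctly attached. $\square$

## 5 Sample Complexity Results

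Fix $0<\epsilon<1/2$. Let $\mathcal E$ be the family of §4.1, with $m$ a fixed power of two that is at least $100/\epsilon$. Let $\mathcal D$ be the family of §4.2. Both range over puzzles of size at least $100/\epsilon$.

Define the *baseline* to be $\kappa=0$ for $\mathcal E$ and $\kappa=1/2$ for $\mathcal D$. In both families,

$$1/m+\sigma\le\kappa+\epsilon/10,\qquad \sigma\le\epsilon/50,\qquad \eta\le\epsilon/100. \tag{6}$$

We need a standard bracketing estimate for maximum likelihood, whose proof we include.

**Utility Lemma 5.1.** *Fix $C$, and let $\ell\ge C$ be an integer with $P(|x|>\ell)\le\delta/(2n)$. With probability at least $1-\delta$, every $\theta$ whose empirical risk is at most that of the true grammar satisfies*

$$\max_{|x|\le C}|p_\theta(x)-p(x)|=O\left(\sqrt{\frac{N\log(n\ell V)+\log(1/\delta)}{n}}\right).$$

*Proof.* Round every parameter up to a multiple of $\xi=1/(3\ell n(V+1))$. Let $\bar p$ be the resulting weight function on sentences of length at most $\ell$, and let it be zero elsewhere. There are at most $(1+1/\xi)^N$ such functions. Each has total mass $\bar M\le(1+(V+1)\xi)^{3\ell}\le e^{1/n}$.

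Put $H^2=\sum_x(\sqrt{p(x)}-\sqrt{\bar p(x)})^2$. Markov's inequality gives

$$\Pr\Big(\prod_i\bar p(x_i)\ge\prod_i p(x_i)\Big)\le\Big(\sum_x\sqrt{p(x)\bar p(x)}\Big)^n=\Big(\frac{1+\bar M-H^2}{2}\Big)^n\le e^{1-nH^2/2}.$$

With probability at least $1-\delta/2$, all sampled sentences have length at most $\ell$. In that case, the displayed event holds for the rounding of every $\theta$ in the statement. A union bound shows that, except with a further probability $\delta/2$, all such roundings satisfy

$$H^2\le\frac2n\Big(1+N\log(1+1/\xi)+\log(2/\delta)\Big).$$

Finally, $|p(x)-\bar p(x)|\le3H$ for all $x$, and $\bar p(x)-p_\theta(x)=O(\xi)$ for $|x|\le C$. $\square$

### 5.1 Unsupervised Case

With unlimited computation, our grammars need no annotation.

**Theorem 5.2.** *For every grammar in $\mathcal E$ or $\mathcal D$, a sample of $\mathrm{poly}(V,\log(1/\delta))$ sentences suffices for the following, with probability at least $1-\delta$. Every $\theta$ in the model whose empirical risk is at most that of the true grammar satisfies*

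$$\|P_\theta-P\|_1\le\epsilon/4\qquad\text{and}\qquad\mathrm{acc}(\pi_\theta)\ge1-\epsilon .$$

*The polynomial depends on $\epsilon$. The model consists of all EVGs for $\mathcal E$, and of all DMVs respecting the dictionary for $\mathcal D$.*

*Proof.* Sentence lengths have exponential tails that are uniform over each family, so we can take $\ell=O(\log(n/\delta))$. Utility Lemma 5.1 then gives $\Delta\le(\epsilon S^{-C}/4)^C$ with polynomially many sentences. The first claim follows from (2). By Lemma 4.6, the best accuracy is at least $1-\eta-\sigma$. The second claim follows from (1) and (6). $\square$

For the lower bounds we use two published results.

- **Unique solutions** [23]. Suppose that a randomized polynomial-time algorithm finds, with constant probability, the solution of every 3-CNF formula that has exactly one. Then NP = RP. If polynomial-size circuits find these solutions, then NP ⊆ P/poly.
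- **List decoding** [12]. For a fixed prime power $m$ and fixed $\epsilon>0$, there is a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^\nu\to\{1,\dots,m\}^{\mathrm{poly}(\nu)}$ with the following property. Given any word, we can list in polynomial time all messages whose encodings agree with it in at least a fraction $1/m+\epsilon/4$ of the positions.

Encoding NP witnesses in this way is an idea of Kumar and Sivakumar [19].

**Theorem 5.3.** *Unless NP = RP, no efficient learner with $t=0$ has expected accuracy at least $\epsilon$ on every grammar in $\mathcal E$, or at least $1/2+\epsilon$ on every grammar in $\mathcal D$.*

*Proof.* Suppose that a learner guarantees accuracy $\kappa+\epsilon$. Given a uniquely satisfiable formula, build the puzzle that checks an assignment and outputs its encoding. By publicity, we can run the learner on the corresponding grammar. Use the resulting parser to guess each $y_i$, as in Lemma 4.6. By (6), the expected fraction of correct guesses is at least

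$$\kappa+\epsilon-\eta-\sigma\ \ge\ 1/m+0.8\,\epsilon. \tag{7}$$

So with probability at least $\epsilon/2$, the fraction is at least $1/m+\epsilon/4$. List decoding and testing the candidates then finds the assignment. $\square$

Together, the two theorems show that matching the empirical risk of the true grammar is intractable, even on samples from that grammar.

### 5.2 Semi-Supervised Case

Hardness survives the addition of a treebank of almost linear size.

**Theorem 5.4.** *Fix $\gamma>0$. Unless NP ⊆ P/poly, the conclusion of Theorem 5.3 also holds for efficient learners with $t\le V^{1-\gamma}$ trees.*

*Proof.* Suppose that a learner guarantees accuracy $\kappa+\epsilon$. Let $\Phi$ be any nonempty set of uniquely satisfiable 3-CNF formulas on $\nu$ variables. Draw $\varphi_1,\dots,\varphi_B$ independently and uniformly from $\Phi$. Form one puzzle that checks assignments to all of them and outputs their encodings, in $B$ blocks of equal length. Since $V\le B\cdot\mathrm{poly}(\nu)$, a polynomially large $B$ ensures that $t\le\epsilon B/10$.

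Choose a uniform block $j$. Call the training set *clean* if it contains no check tree and no payload tree from block $j$. For large $\nu$, it fails to be clean with probability at most $t\eta+t/B\le\epsilon/5$.

Let $X$ be the fraction of block $j$ that is guessed correctly from the learned parser. By (7),

$$\mathbb E\big[X\cdot I(\text{clean})\big]\ge1/m+0.6\,\epsilon .$$

Hence, with probability at least $\epsilon/4$, the training set is clean and list decoding solves $\varphi_j$.

We can run this experiment without knowing the solution of $\varphi_j$. We generate payload trees from the solutions of the other formulas, and we give up if the training set would not be clean. Moreover, $\varphi_j$ is uniform in $\Phi$ and independent of $j$ and the other formulas. By averaging, we can fix $j$, the other formulas, their solutions and all random choices. The result is a polynomial-size circuit that solves a fraction $\epsilon/4$ of $\Phi$.

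Start with $\Phi$ equal to the set of all uniquely satisfiable formulas, which has size $2^{O(\nu^3)}$. Remove the formulas solved, and repeat. After $O(\nu^3/\epsilon)$ rounds, none remains. Running all the circuits and checking their answers solves every such formula, so NP ⊆ P/poly. $\square$

A stronger assumption gives the whole learning curve. Security is against polynomial-size circuits.

**Assumption A.** Injective one-way functions exist. Also, for every constant $c$, there is a pseudorandom generator from $\nu$ bits to $\nu^c$ bits in which each output bit depends on a constant number of input bits.

Such generators are a common cryptographic assumption [15], with candidates based on [10].

**Theorem 5.5.** *Under Assumption A, for each of $\mathcal E$ and $\mathcal D$ there is a sequence of distributions on its grammars, with $K=\Theta(V)\to\infty$, that has the following properties. Put*

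$$a(t)=1-(1-\kappa)\,e^{-t/K}.$$

1. *For large $V$ and all $t$, an efficient learner that uses only the $t$ trees has expected accuracy at least $a(t)-\epsilon$.*
2. *Every efficient learner, given the $t$ trees and the exact sentence distribution, has expected accuracy at most $a(t)+\epsilon$, for large $V$ and all $t$.*

*Proof.* Let $\psi$ be an injective one-way function, and draw a uniform seed of $\nu$ bits. Commit to each seed bit $b$ by the triple $(\psi(r),\,r',\,\langle r,r'\rangle\oplus b)$, with fresh uniform $r,r'\in\{0,1\}^\nu$. These commitments are computationally hiding by the Goldreich–Levin theorem [11]. Each has a unique opening, by injectivity.

The puzzle $\Gamma$ takes a seed and the strings $r$ as input, and it checks them against the commitments. Its output is the generator's output, read as $K=\lfloor\nu^c/\log_2m\rfloor$ symbols. The check has polynomial size that does not depend on $c$, and each output symbol costs $O(1)$ gates. For a large constant $c$, we therefore have $V=\Theta(K)$.

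A given payload index is absent from the training trees with probability

$$\big(1-(1-\eta)/K\big)^t=e^{-t/K}+o(1),$$

uniformly in $t$.

For claim 1, the learner memorizes one tree for each payload index that it has seen, recognizing the index by the first word of the sentence. By Lemma 4.6, it has accuracy at least $1-3\sigma$ on those indices. On unseen indices it obtains at least $\kappa$, by guessing at random in the case of $\mathcal D$. The claim follows from (6).

For claim 2, we may assume that $t\le K\ln(1/\epsilon)$, since otherwise $a(t)+\epsilon\ge1$. A check tree then occurs among the training trees and the test tree with probability at most $(t+1)\eta=o(1)$. Outside that event, we can simulate training and testing in polynomial time from the pair $(\Gamma,y)$.

Replace the commitments in $\Gamma$ by commitments to zeros, keeping $y$ as it is. By hiding, the simulated accuracy changes by $o(1)$. The circuit is now independent of the seed. So we can also replace $y$ by a uniform string, with a further change of $o(1)$.

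In this last experiment, the symbol $y_i$ of an unseen index is uniform and independent of the circuit and the parser. Any guess from these is right with probability $1/m$. By Lemma 4.6(3), the expected accuracy on that index is at most $1/m+\sigma\le\kappa+\epsilon/10$. Bounding the accuracy on seen indices by 1 gives the claim. $\square$

Our last result concerns the full EVG model, where identifiability can fail. It needs no complexity assumption.

**Theorem 5.6.** *For each $J\ge1$, there is a family of unambiguous EVGs on $V=2J+2$ words that share one sentence distribution, with mean length 11. Every learner with $t\le J^2/18$ trees, efficient or not, has expected accuracy at most $0.98$ on some member of the family.*

*Proof.* The vocabulary consists of $k$, $k'$ and disjoint sets $U,W$ of $J$ words each. For a matrix $c\in\{0,1\}^{U\times W}$, allow the following trees, with no other dependents.

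- The root is $k$. Its first right dependent is $k'$, and any later ones are in $U$.
- The right dependents of $k'$ are in $W$.
- A word $a\in U$ may have right dependents $b\in W$ with $c_{ab}=1$.
- A word $b\in W$ may have left dependents $a\in U$ with $c_{ab}=0$.

A derivation of $kk'w$ is thus a forest on $w$ in which all trees with roots in $W$ precede all trees with roots in $U$. We claim that every $w\in(U\cup W)^*$ has exactly one such forest. This is an instance of a bisection of a free monoid [21, Chapter 5], and we verify it by induction on $|w|$.

A final word in $U$ must be a bare root, and removing it is a bijection onto the forests of the shorter string. A final word $b\in W$ is either the root of the last tree or the last dependent of that root. Removing $b$ and making its dependents roots gives a forest of the shorter string.

Conversely, there is exactly one way to append $b$ to a forest. It must take the roots $a\in U$, from right to left, for as long as $c_{ab}=0$. It then attaches to the next root in $U$, or becomes a root itself if none remains. This proves the claim.

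Give each occurrence of a word of $U\cup W$ the weight $0.9/(2J)$. By the claim, all derivations together have weight $\sum_\ell0.9^\ell=10$. Let $Z_h<\infty$ be the total weight of the subtrees headed by $h$.

In each draw other than the forced choices of $k$ and $k'$, choose an allowed dependent $h$ with probability $Z_h$, and stop with the remaining probability. The allowed values $Z_h$ sum to less than 1, because the geometric series over lists of dependents converges. For $h\in U\cup W$, the stop probability on its active side is $0.9/(2JZ_h)$. The product of probabilities therefore telescopes, and each derivation has probability equal to one tenth of its weight. For every $c$, the string $w$ thus consists of independent uniform words, and its length is geometric with mean 9.

Now draw $c$ uniformly. A tree has the same probability under every $c$ that allows it. So, given the training trees, the entries $c_{ab}$ that do not correspond to observed arcs remain uniform. In expectation, at most $9t\le J^2/2$ entries are observed.

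In a test sentence, two given adjacent positions of $w$ hold some $a\in U$ followed by some $b\in W$ with probability $1/4$. Conditionally on this, $c_{ab}$ is unobserved with probability at least $1/2$. By the construction above, the true tree contains $a\to b$ if $c_{ab}=1$, and $b\to a$ otherwise. The predicted tree contains at most one of these arcs. If the entry is unobserved, the parser therefore errs on one of the two words with probability at least $1/2$.

Such pairs of positions are disjoint, so the expected error is at least

$$\frac1{16}\,\mathbb E\,\frac{(|w|-1)_+}{|w|+2}\ \ge\ \frac1{32}\Pr(|w|\ge4)=\frac{0.9^4}{32}>0.02 .\qquad\square$$

The order $V^2$ is optimal up to a logarithm. Apply the proof of Utility Lemma 5.1 to derivations, and parse with the rounded weights, which are within $3H$ of $P$ in the $\ell_1$ norm. For lengths with a fixed exponential tail, $O(N\log N)$ trees then give any fixed excess error, with no raw text.

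## 6 Discussion

| grammars | trees only | trees and text, efficient learner | trees and text, any learner |
|---|---|---|---|
| identifiable (Theorem 5.5, under Assumption A) | $O(V)$ | $\Theta(V)$ | $0$ |
| non-identifiable (Theorem 5.6) | $O(V^2\log V)$ | $\Omega(V^2)$ | $\Omega(V^2)$ |

Table 1: Number of annotated trees needed for a small constant parsing error. The first row covers the EVG, and the DMV with a dictionary. The second covers the EVG.

Table 1 shows two different reasons why text can fail to replace annotation. In the first row, the text determines the parser, and the obstacle is computation. In the second, the text contains no information about the bilexical parameters. This supports, with a lower bound, the observation in [5] that lexicalization is expensive.

Induction experiments often keep only sentences of at most ten words [17], and bounds on ambiguity improve the guarantees of [5]. The family $\mathcal D$ shows that neither short sentences nor an unambiguous true grammar makes the problem tractable. Since our lower bounds apply to all efficient learners, they also cover better initializers, other objectives and neural parsers.

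The results are about constructed grammars, and they do not assert that natural languages are hard instances. The check sentences are rare, though only polynomially so, and this keeps their trees out of the treebank in Theorems 5.4 and 5.5. Learners that choose which sentences to annotate are not covered. The exponent in Theorem 5.2 is not explicit for $\mathcal E$.

We have not settled the original DMV without a dictionary. Section 4.1 needs the first dependent to have its own distribution, and §4.2 needs some arcs to be forbidden in advance. Whether the DMV with neither feature is efficiently learnable whenever it is stable remains open here.

## 7 Conclusion

We constructed EVGs, and DMVs with a dictionary, whose trees are recovered by empirical risk minimization from polynomially many sentences but cannot be recovered efficiently unless NP = RP. Under cryptographic assumptions, unlimited raw text improves the learning curve of efficient learners on such grammars by at most an arbitrarily small constant. Efficient induction in these models therefore requires assumptions beyond a correct model, identifiability and abundant data.

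## References

[1] N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9:205–260, 1992.

[2] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *Proc. of COLT*, 2008.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] A. Clark and N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8, 2020.

[5] S. B. Cohen and N. A. Smith. Empirical risk minimization with approximations of probabilistic grammars. In *Proc. of NIPS*, 2010.

[6] S. B. Cohen and N. A. Smith. Viterbi training for PCFGs: Hardness results and competitiveness of uniform initialization. In *Proc. of ACL*, 2010.

[7] S. B. Cohen and N. A. Smith. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3), 2012.

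[8] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 1999.

[9] J. Eisner. Three new probabilistic models for dependency parsing: An exploration. In *Proc. of COLING*, 1996.

[10] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC report TR00-090, 2000.

[11] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proc. of STOC*, 1989.

[12] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. In *Proc. of STOC*, 2000.

[13] W. P. Headden III, M. Johnson, and D. McClosky. Improving unsupervised dependency parsing with richer contexts and smoothing. In *Proc. of NAACL-HLT*, 2009.

[14] D. Hsu, S. M. Kakade, and P. Liang. Identifiability and unmixing of latent parse trees. In *Proc. of NIPS*, 2012. arXiv:1206.3137.

[15] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography with constant computational overhead. In *Proc. of STOC*, 2008.

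[16] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proc. of STOC*, 1994.

[17] D. Klein and C. D. Manning. Corpus-based induction of syntactic structure: Models of dependency and constituency. In *Proc. of ACL*, 2004.

[18] J. Kratochvíl. Precoloring extension with fixed color bound. *Acta Mathematica Universitatis Comenianae*, 62, 1993.

[19] R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *Proc. of the IEEE Conference on Computational Complexity*, 1999.

[20] P. Liang and D. Klein. Analyzing the errors of unsupervised learning. In *Proc. of ACL*, 2008.

[21] M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.

[22] J. T. Parley, F. Cagnetta, and M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

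[23] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[24] S. Yang, Y. Jiang, W. Han, and K. Tu. Second-order unsupervised neural dependency parsing. In *Proc. of COLING*, 2020. arXiv:2010.14720.
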